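# Faithful Graph-SND: The Edge Cost of Sparse Aggregation for Correlated Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-SND estimates the behavioral diversity of $n$ agents from Wasserstein distances along the edges of a graph. We ask how many edges a fixed graph needs in order to be accurate within a factor $1\pm\varepsilon$ for all Gaussian policies at once. For diagonal covariances, $O(n/\varepsilon^2)$ edges suffice in every action dimension $k$. We show that this fails as soon as action coordinates may be correlated in pairs. The optimal edge count is then $\min\{n^2,nk/\varepsilon^2\}$, up to a factor $k^{o(1)}$, for all $\varepsilon$ below a threshold $k^{-o(1)}$. The lower bound holds for every weighted graph and comes from locally decodable codes. Random regular graphs give the upper bound, and $O(nk^2/\varepsilon^2)$ edges suffice for arbitrary covariances. We also prove an expander mixing lemma for the Wasserstein distance between Gaussians: a second eigenvalue of $k^{-\mathrm{poly}(1/\varepsilon)}$ guarantees accuracy, and an exponent polynomial in $1/\varepsilon$ is necessary.

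## 1 Introduction

System Neural Diversity (SND) is the mean Wasserstein distance between the action distributions of a team (Bettini et al., 2025). It serves as a feedback signal in diversity control (Bettini et al., 2024). Ray (2026) proposed Graph-SND, which averages over the edges of a sparse graph instead of all pairs. For fixed expanders, that paper proves $O(\log n)$ worst-case distortion, observes ratios very close to one, and leaves most of the gap unexplained.

Once a fixed graph enters a training loop, the policies depend on it. A guarantee must then hold for all policies simultaneously. We study how many edges such a guarantee costs. The answer depends on a feature absent from earlier bounds: whether an agent's action coordinates are independent.

**Contributions.** (i) For Gaussians with correlated blocks of size $2\le b\le k^{o(1)}$, we determine the optimal edge count at small error up to $k^{o(1)}$ (Corollary 4). (ii) For arbitrary covariances, we give a graph whose degree is independent of the team size (Theorem 2). (iii) We show that every locally decodable code yields an edge lower bound (Theorem 6). As a result, even at a fixed accuracy, the degree must grow faster than every power of $\log k$. (iv) We show that the spectral gap needed to certify accuracy is polynomial in $k$, with an exponent that must grow as $\varepsilon\to0$ (Theorem 8).

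## 2 Related Work

**Approximating average distance.** Freshly sampled pairs estimate the average distance in any metric space (Indyk, 1999), and $O(n/\varepsilon^2)$ samples suffice (Barhum et al., 2007). Barhum et al. also introduced fixed graphs for this task, called universal approximators. They showed that expanders with $O(n/\varepsilon^2)$ edges work in Hilbert space. This order is optimal already for two-point metrics (Andoni et al., 2016). In general metrics, any deterministic factor below $4$ needs $\Omega(n^2)$ queries (Eskenazis et al., 2026). Mendel and Naor (2015) and Eskenazis et al. obtain constant-factor approximators for metrics of typical regular graphs. We know of no earlier $(1\pm\varepsilon)$ result for Gaussians with noncommuting covariances.

**Parities and singular values.** Our gadget reads a parity from the singular values of a signed cycle. Encoding parities in small graphs or matrices is an idea from streaming lower bounds (Verbin and Yu, 2011; Bury and Schwiegelshohn, 2015; Li and Woodruff, 2016). There, a single query is drawn jointly with the data. Against a fixed graph, one policy must answer many prescribed queries, which is why we need codes.

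**Locally decodable codes.** Katz and Trevisan (2000) defined these codes. We use Reed–Muller codes and the matching-vector codes of Yekhanin (2008) and Efremenko (2012). Briët et al. (2012) used such codes to obstruct cotype in tensor products, and Briët et al. (2019) related them to failures of uniform convergence. Our reduction is in the same spirit.

## 3 Background

### 3.1 SND and Graph-SND

The behavioral distance $d(u,v)$ is the average, over rollout observations, of the $W_2$ distance between the action distributions of agents $u$ and $v$. For a graph $G$ with positive edge weights,

$$\mathrm{SND}=\binom n2^{-1}\sum_{u<v}d(u,v),\qquad \mathrm{SND}_G=\frac{\sum_{uv\in E}w_{uv}\,d(u,v)}{\sum_{uv\in E}w_{uv}}.$$

For a regular graph, $\lambda(G)$ is the largest absolute value of a nontrivial eigenvalue of its random-walk matrix. The letters $C,c$ denote positive absolute constants that may change from line to line.

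### 3.2 Geometry of Gaussians

Represent a Gaussian on $\mathbb R^k$ by $x=(\mu,S)$, where $\mu$ is the mean and $S\succeq0$ is the square root of the covariance. The $W_2$ distance is given by (Bhatia et al., 2019)

$$\rho(x,x')^2=|\mu-\mu'|^2+\min_{U\in O(k)}\|S-S'U\|_F^2=|\mu-\mu'|^2+\|S\|_F^2+\|S'\|_F^2-2\|S^\top S'\|_*, \tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm. This formula defines a pseudometric for arbitrary square matrices $S,S'$. With $\|\cdot\|$ the Euclidean norm on pairs,

$$\rho(x,x')\le\|x-x'\|\ \text{ always},\qquad \|x-x'\|\le\sqrt2\,\rho(x,x')\ \text{ if }S,S'\succeq0. \tag{2}$$

The second bound follows from the inequality $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$ of Araki and Yamagami (1981).

## 4 Faithful Graphs

### 4.1 Definition

Let $\mathcal N_{k,b}$ be the set of Gaussians on $\mathbb R^k$ whose coordinates split into independent groups of size at most $b$. Different Gaussians may use different groupings.

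**Definition 1 (Faithful graph).** A weighted graph $G$ is *$\varepsilon$-faithful* on $\mathcal N_{k,b}$ if $|\mathrm{SND}_G-\mathrm{SND}|\le\varepsilon\,\mathrm{SND}$ for all rollouts and all policies with action distributions in $\mathcal N_{k,b}$. Let $M(n,k,b,\varepsilon)$ be the least number of edges of such a graph on $n\ge2$ agents.

By averaging, it suffices to check one observation. That is, we check every *labeling* $x_1,\dots,x_n\in\mathcal N_{k,b}$, with $d(u,v)=\rho(x_u,x_v)$. By continuity, excluding singular covariances changes nothing.

### 4.2 Policy families

- **Diagonal, $b=1$.** Here $\rho$ is Euclidean, hence a nonnegative mixture of cut metrics. Every regular graph is therefore $2\lambda(G)$-faithful, as in Barhum et al. (2007).
- **Paired, $b=2$.** Each coordinate is correlated with at most one other.
- **Arbitrary, $b=k$.** By (2), the Euclidean bound gives $(1-2\lambda)/\sqrt2\le\mathrm{SND}_G/\mathrm{SND}\le\sqrt2(1+2\lambda)$.

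So constant distortion is easy. The question is the cost of distortion close to one.

## 5 Theoretical Analysis

All proofs appear in Appendix A.

### 5.1 The number of edges

**Theorem 2 (Upper bound).** *Let $p=k(b+\log k)$ and $Cp\le d\le n$. Draw $d$ independent uniform permutations $\pi_s$ of the agents, and form $G$ from the edges $\{v,\pi_s(v)\}$, keeping multiplicities and deleting loops. With probability at least $3/4$, $G$ is $C\sqrt{p/d}$-faithful on $\mathcal N_{k,b}$. Hence, for $0<\varepsilon<1$,*

$$M(n,k,b,\varepsilon)\le C\min\{n^2,\ nk(b+\log k)/\varepsilon^2\}.$$

Put $\Lambda(k)=\exp(C_0\sqrt{\log k\,\log\log k})$ for a large absolute constant $C_0$. Note that $\Lambda(k)=k^{o(1)}$.

**Theorem 3 (Lower bound).** *For all sufficiently large $k$, all $b\ge2$, all $n$ and all $\varepsilon\le1/\Lambda(k)$,*

$$M(n,k,b,\varepsilon)\ge c\min\Big\{n^2,\ \frac{nk}{\Lambda(k)\,\varepsilon^2}\Big\}.$$

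**Corollary 4 (Edge complexity).** *If $2\le b\le k^{o(1)}$, then uniformly in $n$ and $\varepsilon\le1/\Lambda(k)$,*

$$M(n,k,b,\varepsilon)=k^{\pm o(1)}\min\{n^2,\ nk/\varepsilon^2\}.$$

When $n\le k$, Theorem 3 says that a constant fraction of all pairs must be evaluated.

### 5.2 Lower bounds from codes

For $\chi\in\{\pm1\}^N$ and $A\subseteq[N]$, write $\chi_A=\prod_{a\in A}\chi_a$. A *check system* $\mathcal M$ is a family of disjoint $q$-subsets $A$ of $[N]$, each with a sign $\sigma_A$. Its bias on $\chi$ is

$$\beta(\chi,\mathcal M)=\frac qN\sum_{A\in\mathcal M}\sigma_A\chi_A .$$

**Definition 5 (Parity code).** An $(m,N,q,\gamma)$-*parity code* consists of a map $\chi:\{\pm1\}^m\to\{\pm1\}^N$ and check systems $\mathcal M_1,\dots,\mathcal M_m$ such that $\xi_i\,\beta(\chi(\xi),\mathcal M_i)\ge\gamma>0$ for all $\xi$ and $i$.

**Theorem 6 (Reduction from codes).** *Suppose an $(m,N,q,\gamma)$-parity code exists, $k\ge2N$ and $\varepsilon\le\gamma/(200q^2)$. Then*

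$$M(n,k,2,\varepsilon)\ge c\min\Big\{n^2,\ \frac{nm\gamma^2}{q^4\varepsilon^2}\Big\}.$$

**Corollary 7 (Fixed accuracy).**

*(a) For large $k$,*
$$M(n,k,2,10^{-5})\ge c\min\Big\{n^2,\ n\exp\Big(c\,\frac{(\log\log k)^2}{\log\log\log k}\Big)\Big\}.$$

*(b) Suppose a binary code encodes $m$ bits into $N$ bits. Suppose each message bit can be decoded with $q$ nonadaptive queries and success probability $1/2+\eta$, despite $\delta N$ errors. Then there is $c'=c'(q,\delta,\eta)>0$ such that $M(n,k,2,\varepsilon)\ge c'\min\{n^2,nm/\varepsilon^2\}$ whenever $k\ge(N+m)/c'$ and $\varepsilon\le c'$.*

Part (b) turns any shorter constant-query code, such as those of arXiv:2612.15483, into a lower bound. It also identifies a barrier. A construction of degree $k^{o(1)}$ for every fixed $\varepsilon$ would rule out constant-query codes of polynomial length, which to our knowledge is open.

### 5.3 Expanders

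**Theorem 8 (Mixing lemma for Gaussians).**

*(a) For $0<\varepsilon<1$, every regular graph with $\lambda(G)\le(2k)^{-C/\varepsilon^{10}}$ is $\varepsilon$-faithful on $\mathcal N_{k,k}$.*

*(b) For $\varepsilon\le1/121$ and $k\ge k_0(\varepsilon)$, there is a degree $d\ge k^{c/\sqrt\varepsilon}$ for which arbitrarily large $d$-regular graphs with $\lambda(G)\le2/\sqrt d$ fail to be $\varepsilon$-faithful on $\mathcal N_{k,2}$.*

At small fixed $\varepsilon$, a near-Ramanujan graph can thus fail at a degree far above the one at which a random graph succeeds.

Part (a) rests on an elementary identity. For a covariance $\Sigma$ and $t>0$, define the unitary matrix $U_t(\Sigma)=(\Sigma-it)(\Sigma+it)^{-1}$.

**Proposition 9 (Schatten expansion).** *Let $\rho_0$ be the $W_2$ distance between centered Gaussians with covariances $\Sigma,\Sigma'$, and put $H_t=\frac12(U_t(\Sigma)-U_t(\Sigma'))$. Then*

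$$\rho_0^2=\frac1\pi\sum_{j\ge1}\frac1j\int_0^\infty\operatorname{tr}(H_t^*H_t)^j\,dt .$$

*The terms with $j>Q$ contribute at most $CQ^{-1/3}\rho_0^2$, in every dimension.*

## 6 Discussion

The table lists the optimal average degree for large $n$ and $\varepsilon\le1/\Lambda(k)$.

| Covariances | Optimal degree | Graph giving the upper bound |
|---|---|---|
| Diagonal (previously known) | $\Theta(1/\varepsilon^2)$ | Any near-Ramanujan graph |
| Blocks of size $2\le b\le k^{o(1)}$ | $k^{1\pm o(1)}/\varepsilon^2$ | Random regular graph |
| Arbitrary | Between $k^{1-o(1)}/\varepsilon^2$ and $O(k^2/\varepsilon^2)$ | Random regular graph |

**Failure modes and interpretation.** In the hard labelings, one group of agents stores codewords in the signs of its correlations. Another group stores decoders in its choice of which coordinates to pair. Each agent of the first group can then adjust its distances to about $k^{1-o(1)}$ neighbors independently. This requires dependence on the graph, so it does not affect estimators that resample their edges at every call.

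**Limitations and future work.** The exponent of $k$ is determined only for small blocks. For arbitrary covariances we prove that it lies between $1$ and $2$, and we do not close that gap. The dependence on $k$ at fixed $\varepsilon$ also remains open, as does the exact power of $\varepsilon$ in Theorem 8. The lower bounds are asymptotic and worst-case. We do not claim that training finds these policies.

## 7 Conclusion

For Gaussian policies in any fixed action dimension, a fixed graph with linearly many edges can replace the all-pairs average to any accuracy. Its degree is independent of the dimension for diagonal covariances. With pairwise correlations and small error, the optimal degree is nearly proportional to the dimension, and random regular graphs nearly attain it.

## Appendix A. Proofs

### A common reduction for the upper bounds

Let $P$ be a symmetric stochastic matrix and $\lambda=\|P-\mathbf 1\mathbf 1^\top/n\|_{\rm op}$. For an array $f$, put

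$$\Delta(f)=\frac1n\sum_{u,v}\Big(P_{uv}-\frac1n\Big)f_{uv}.$$

Then $|\Delta(f)|\le2\max|f_{uv}|$. For a labeling $x$, write $\Delta(x)$ for the value at $f_{uv}=\rho(x_u,x_v)$.

Constant labelings are trivial, so we may scale to make $n^{-2}\sum_{u,v}\rho(x_u,x_v)=1$. The graph with weights $P_{uv}$, $u\ne v$, then satisfies

$$\frac{\mathrm{SND}_G}{\mathrm{SND}}=(1+\Delta(x))\,\frac{1-1/n}{1-\operatorname{tr}P/n}. \tag{3}$$

Choose a label $x_*$ whose distances $r_v=\rho(x_v,x_*)$ have mean at most $1$. Define

$$g(y,z)=\rho(y,x_*)+\rho(z,x_*)-\rho(y,z).$$

The triangle inequality gives $0\le g(x_u,x_v)\le2\min(r_u,r_v)$. Since $\Delta$ vanishes on arrays that depend on only one index, $\Delta(x)=-\Delta\big((g(x_u,x_v))_{u,v}\big)$.

**Lemma 10 (Truncation).** *Obtain $x'$ from $x$ by replacing every label with $r_v>T$ by $x_*$. Then $|\Delta(x)-\Delta(x')|\le4(1/T+\lambda)$.*

*Proof.* Because $g(x_*,\cdot)=0$, the array $f_{uv}=g(x_u,x_v)-g(x'_u,x'_v)$ satisfies

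$$0\le f_{uv}\le2\min(r_u,r_v)\,\big(1_{r_u>T}+1_{r_v>T}\big).$$

Let $V_t=\{v:r_v>t\}$ and $\alpha_t=|V_t|/n$. Then $\int_0^\infty\alpha_t\,dt\le1$ and $\alpha_T\le1/T$. The ordinary expander mixing lemma gives

$$\frac1n\sum_{u,v}P_{uv}f_{uv}\le\frac4n\int_0^\infty\mathbf 1_{V_{\max(t,T)}}^\top P\,\mathbf 1_{V_t}\,dt\le4\int_0^\infty(\alpha_T+\lambda)\alpha_t\,dt\le4(1/T+\lambda).$$

The same bound holds with $1/n$ in place of $P_{uv}$. Both sums are nonnegative, so it also bounds their difference. ∎

### Proof of Theorem 2 (Upper bound)

Let $P$ be the average of the $d$ permutation matrices and their transposes. Put $T=\sqrt{d/p}$, so that $2\le T\le\sqrt n$. We use three known facts.

1. With probability $1-O(1/n)$, we have $\lambda\le C/\sqrt d$, uniformly in $d$ (Dumitriu et al., 2013).

2. Suppose $|f_{uv}|\le L$ and $n^{-2}\sum f_{uv}^2\le\sigma^2$. For a uniform permutation $\pi$, the sum $\sum_vf_{v,\pi(v)}$ deviates from its mean by $y$ or more with probability at most $4\exp(-cy^2/(n\sigma^2+Ly))$ (Bercu et al., 2015, Theorem 4.3). It is therefore sub-gamma with variance factor $C(n\sigma^2+L^2)$ and scale $CL$ (Boucheron et al., 2013, §2.4). Summing $d$ independent copies, a symmetric $f$ satisfies, with probability at least $1-2e^{-t}$,
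$$|\Delta(f)|\le C\Big(\sigma+\frac L{\sqrt n}\Big)\sqrt{\frac t{nd}}+\frac{CLt}{nd}. \tag{4}$$

3. A list of $Q$ real polynomials of degree at most $e$ in $D$ variables has at most $(CQe)^D$ sign patterns (Pollack and Roy, 1993).

*Step 1: Discretizing the labels.* Differences of elements of $\mathcal N_{k,b}$ lie in a union $\mathcal H$ of at most $k^{2k}$ coordinate subspaces, each of dimension at most $3kb$. The class $\mathcal N_{k,b}$ itself also lies in $\mathcal H$.

For $h\in\mathcal H$, let $h^{(j)}$ be obtained by rounding each coordinate toward zero to a multiple of $2^{-j}/\sqrt{3kb}$. Then $\|h-h^{(j)}\|\le2^{-j}$, and $h^{(j)}$ determines $h^{(j-1)}$. For $R\ge1$, counting integer points shows that $h^{(j)}$ takes at most $(2^{j+1}R)^{Cp}$ values on $\{h\in\mathcal H:\|h\|\le R\}$.

For a truncated labeling, put $h_v=x'_v-x_*$. By (2), $\|h_v\|\le2T$. Also by (2), the integers $R_v=\lfloor\|h_v\|\rfloor+1$ have sum at most $3n$. There are at most $8^n$ such sequences, and each has product at most $3^n$. Hence, over all labelings, the tuple $(h_v^{(j)})_v$ takes at most $e^{Cnp(j+1)}$ values.

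*Step 2: Discretizing the center.* The distance is not translation invariant, and $x_*$ ranges over an unbounded set, so we count its possible effects.

Let $J=\lceil\log_2T\rceil$. Let $\Omega$ be the set of level-$J$ grid points in $\mathcal H$ of norm at most $2T$. Then $|\Omega|\le T^{Cp}$. On $\Omega^2$, define

$$K(h,h')=2^{-J}\lfloor2^J\rho(x_*+h,x_*+h')\rfloor\in[0,4T].$$

By (1), a comparison $\rho\ge\theta$ has the form $\|Z\|_*\le\tau$, where $\tau$ and the entries of $Z$ are quadratic in $x_*$. The nuclear norm $\|Z\|_*$ is the sum of the $k$ largest eigenvalues of $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. It is thus the largest eigenvalue of the additive action $\widehat Z$ of this matrix on $\bigwedge^k\mathbb R^{2k}$. Here $\widehat Z$ is symmetric, is linear in $Z$, and has size at most $4^k$.

The comparison therefore holds exactly when every coefficient of $z\mapsto\det((z+\tau)I-\widehat Z)$ is nonnegative. These coefficients are polynomials in $x_*$ of degree at most $2\cdot4^k$.

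Ranging over all pairs in $\Omega$ and all thresholds, we find that $K$ is determined by the signs of at most $T^{Cp}$ such polynomials. Apply fact 3 on each subspace of $\mathcal H$. It leaves at most $e^{Cp^2\log T}$ possible kernels $K$. Since $n\ge pT^2$, this is at most $e^{Cnp}$.

*Step 3: Chaining.* For $0\le j\le J$, put

$$f^{(j)}_{uv}=K(h_u^{(j)},0)+K(0,h_v^{(j)})-K(h_u^{(j)},h_v^{(j)}).$$

By (2), $|f^{(j)}_{uv}-g(x'_u,x'_v)|\le7\cdot2^{-j}$. Since $\min(r_u,r_v)^2\le r_ur_v$, the array $f^{(0)}$ has $\sigma\le C$ and $L\le CT$. For $j\ge1$, the increment $f^{(j)}-f^{(j-1)}$ has $\sigma,L\le21\cdot2^{-j}$.

By Steps 1 and 2, at most $e^{C_1np(j+1)}$ arrays arise at level $j$. Apply (4) to each with $t=(C_1+5)np(j+1)$. With probability at least $0.95$, every labeling satisfies

$$|\Delta(x')|\le\frac CT+C\sum_{j=1}^J2^{-j}\Big(\frac{\sqrt{j+1}}T+\frac{j+1}{T^2}\Big)+14\cdot2^{-J}\le\frac CT.$$

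Lemma 10 and fact 1 then give $|\Delta(x)|\le C/T$. Finally, $\mathbb E\operatorname{tr}P=1$, so $\operatorname{tr}P\le10$ with probability at least $0.9$. Equation (3) proves the first claim.

For the bound on $M$, take $d=\lceil Cp/\varepsilon^2\rceil$. If this exceeds $n$, use the complete graph. ∎

### Proof of Theorem 6 (Reduction from codes)

**Lemma 11 (Reading a parity).** *One can assign Gaussians $X_\chi\in\mathcal N_{2N,2}$ to words $\chi$, and $Y^+_{\mathcal M},Y^-_{\mathcal M}\in\mathcal N_{2N,2}$ to check systems $\mathcal M$, with the following properties.*

1. *These Gaussians and the point mass $0$ have pairwise distances at most $1$. Also, $\rho(0,Y^+_{\mathcal M})=\rho(0,Y^-_{\mathcal M})$.*
2. *For fixed $|\mathcal M|$, the difference $\phi(\chi,\mathcal M)=\rho(X_\chi,Y^+_{\mathcal M})-\rho(X_\chi,Y^-_{\mathcal M})$ is an odd function of $\beta=\beta(\chi,\mathcal M)$. It has the sign of $\beta$, and $|\phi|\ge|\beta|/(3q^2)$.*

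*Proof.* Use an orthonormal basis $e_{a,0},e_{a,1}$, $a\in[N]$. All means are zero. The covariance of $X_\chi$ is the projection onto the span of the vectors

$$u_a=(e_{a,0}+\chi_ae_{a,1})/\sqrt2 .$$

Order each check cyclically as $A=\{a_1,\dots,a_q\}$. For $s=\pm1$, the covariance of $Y^s_{\mathcal M}$ is the projection onto the span of the vectors

$$v_{A,j}=(e_{a_j,1}-\tau_je_{a_{j+1},0})/\sqrt2,\qquad \tau_1=\dots=\tau_{q-1}=1,\quad\tau_q=s\sigma_A .$$

Within each family the supports are disjoint and have size two. So the vectors are orthonormal, and the Gaussians are paired.

The nuclear norm in (1) equals that of the matrix $(\langle u_a,v_{A,j}\rangle)$. This matrix has one $q\times q$ block for each check. After multiplying column $j$ of the block by $\chi_{a_j}$, it becomes $(I-Z)/2$, where $Z$ is a signed cyclic shift with $Z^q=s\sigma_A\chi_A\,I$.

The singular values of the block are $|1-\omega|/2$, with $\omega$ ranging over the $q$-th roots of $s\sigma_A\chi_A$. They sum to $\cot(\pi/2q)$ when this sign is positive, and to $\csc(\pi/2q)$ when it is negative. The two sums differ by $\tan(\pi/4q)$. Therefore

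$$\rho(X_\chi,Y^s_{\mathcal M})^2=\kappa+s\,\frac Nq\tan\Big(\frac\pi{4q}\Big)\beta,$$

where $\kappa$ depends only on $N$, $q$ and $|\mathcal M|$.

All the projections have rank at most $N$, so all distances are at most $\sqrt{2N}$. Scale every distance by $1/\sqrt{2N}$. The two squared distances now differ by at least $\pi|\beta|/(4q^2)$, and the two distances sum to at most $2$. This gives property 2. Property 1 follows from (1). ∎

Let $G$ be $\varepsilon$-faithful on $\mathcal N_{k,2}$ with $k\ge2N$. We pad the Gaussians above with zero coordinates. Normalize the weights to sum to $1$, set $w_{uv}=0$ off $E$, and put $B_{uv}=w_{uv}-\binom n2^{-1}$.

**Lemma 12 (Four labelings).** *For every partition $[n]=L\sqcup R$, all words $\chi^u$, all check systems $\mathcal M^v$ and all signs $s_v$,*

$$\Big|\sum_{u\in L,\ v\in R}B_{uv}\,s_v\,\phi(\chi^u,\mathcal M^v)\Big|\le4\varepsilon .$$

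*Proof.* Label $L$ either by the $X_{\chi^u}$ or entirely by $0$. Label $R$ either by the $Y^{s_v}_{\mathcal M^v}$ or by the $Y^{-s_v}_{\mathcal M^v}$. Each of the four labelings has $\mathrm{SND}\le1$, so $|\sum_{u<v}B_{uv}\rho(x_u,x_v)|\le\varepsilon$.

Take the alternating sum of these four quantities. Pairs inside $L$ or inside $R$ cancel. Cross terms involving $0$ cancel by property 1. The displayed sum remains. ∎

We now prove the theorem. We may assume $|E|\le\frac12\binom n2$. Let $D_u$ be the number of neighbors of $u$, and let $d=2|E|/n$.

*Step 1: Weight at low-degree vertices.* Consider a labeling in which only agent $u$ differs from the rest. Faithfulness gives $\sum_vw_{uv}\le2(1+\varepsilon)/n\le4/n$.

Fewer than $n/8$ vertices have $D_u>8d$, so their weighted degrees total at most $1/2$. On the other hand, $\sum_u\sum_{v\sim u}B_{uv}=2(1-|E|/\binom n2)\ge1$. Since $B_{uv}\le w_{uv}$, it follows that

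$$\sum_{u:\,D_u\le8d}\ \sum_{v\sim u}|B_{uv}|\ge\frac12 . \tag{5}$$

*Step 2: Choosing messages.* Independently and uniformly, give each vertex a side $L$ or $R$, an index $i_v\in[m]$ and a sign $s_v$. Set

$$y_{u,i}=\sum_{v\in R:\ i_v=i}B_{uv}s_v .$$

Give $u\in L$ the codeword of the message $(\operatorname{sign}y_{u,i})_{i\le m}$, breaking ties arbitrarily. Give $v\in R$ the check system $\mathcal M_{i_v}$. Lemmas 11 and 12 yield

$$4\varepsilon\ge\frac\gamma{3q^2}\sum_{u\in L}\sum_{i=1}^m|y_{u,i}| . \tag{6}$$

*Step 3: Averaging.* Let $n_{u,i}$ count the neighbors of $u$ that lie in $R$ and have index $i$. Khintchine's inequality and Cauchy–Schwarz give

$$\mathbb E_s\sum_i|y_{u,i}|\ge\frac1{\sqrt2}\sum_{v\sim u,\ v\in R}\frac{|B_{uv}|}{\sqrt{n_{u,i_v}}}.$$

For an edge $uv$, the event $\{u\in L,\ v\in R\}$ has probability $1/4$. Conditioned on it, $\mathbb E\,n_{u,i_v}\le1+D_u/m$. Jensen's inequality, (5) and (6) now give

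$$\varepsilon\ge\frac\gamma{136\,q^2}\,(1+8d/m)^{-1/2}.$$

Put $z=\gamma/(136q^2\varepsilon)$. The hypothesis on $\varepsilon$ gives $z^2\ge2$. Hence $8d/m\ge z^2-1\ge z^2/2$, which is the claimed bound on $|E|=nd/2$. ∎

### Proof of Theorem 3 and Corollary 4 (Reed–Muller codes)

Let $Q=2^r$ and $t\ge2$. Polynomials of total degree at most $Q-2$ on $\mathbb F_Q^t$ form a space of functions of dimension

$$m=\binom{Q-2+t}t\ge(Q/t)^t .$$

Choose points $z_1,\dots,z_m$ at which the values can be prescribed freely. For a message $\xi$, choose such a polynomial $f$ with $(-1)^{\operatorname{Tr}f(z_i)}=\xi_i$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Put $\chi_a=(-1)^{\operatorname{Tr}f(a)}$ for $a\in\mathbb F_Q^t$.

We have $\sum_{y\in\mathbb F_Q}y^j=0$ for $0\le j\le Q-2$, so $f$ sums to zero on every line. The lines through $z_i$, with $z_i$ removed, are thus disjoint checks with product $\xi_i$. They cover all other points. This is an $(m,Q^t,Q-1,1/2)$-parity code.

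Take $\ell=\log_2(k/2)$, $r=\lceil\sqrt{\ell\log_2\ell}\,\rceil$ and $t=\lfloor\ell/r\rfloor$. Then $k/(2Q)\le Q^t\le k/2$. Both $Q$ and $t^t$ are at most $\exp(C\sqrt{\log k\log\log k})$.

For large $C_0$ we therefore have $1/\Lambda(k)\le\gamma/(200q^2)$ and $m\gamma^2/q^4\ge k/\Lambda(k)$. Theorem 6 and the inclusion $\mathcal N_{k,2}\subseteq\mathcal N_{k,b}$ give Theorem 3. Combining it with Theorem 2 gives Corollary 4. ∎

### Proof of Corollary 7 (Fixed accuracy)

*(a)* We use a variant of Efremenko's construction. For large $h$, Grolmusz (2000) gives

$$m\ge\exp\big(c(\log h)^2/\log\log h\big)$$

pairs $u_i,v_i\in\mathbb Z_{15}^h$ such that $\langle u_i,v_j\rangle=0$ exactly when $i=j$. Append a coordinate $1$ to each $u_i$ and a coordinate $0$ to each $v_i$.

Let $\omega$ generate $\mathbb F_{16}^\times$, write $\xi_j=(-1)^{b_j}$, and put $F(z)=\sum_jb_j\omega^{\langle z,v_j\rangle}$. Summing geometric series gives

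$$\sum_{l\in\mathbb Z_{15}}F(z+lu_i)=b_i\,\omega^{\langle z,v_i\rangle}.$$

Define $\chi_{y,z}=(-1)^{\operatorname{Tr}(yF(z))}$ for $y\in\mathbb F_{16}$ and $z\in\mathbb Z_{15}^{h+1}$. Consider the sets $\{y\}\times(z+\mathbb Z_{15}u_i)$ with $\operatorname{Tr}(y\omega^{\langle z,v_i\rangle})=1$. They are disjoint, have size $15$, cover half the positions, and have product $\xi_i$.

This is an $(m,16\cdot15^{h+1},15,1/2)$-parity code. Apply Theorem 6 with $h=\Theta(\log k)$, noting that $10^{-5}<1/(400\cdot15^2)$.

*(b)* By Katz and Trevisan (2000), we may assume that the decoder reads each position with probability at most $q/(\delta N)$, while keeping its success probability on uncorrupted words.

Fix $i$. Given its randomness, the decoder outputs a $\pm1$-valued function $f$ of $q$ bits. Choose a uniform subset $A$ of these bits, and a random sign with mean the Fourier coefficient $\widehat f(A)$. This produces a random signed parity whose correlation with $\xi_i$ is at least $\gamma_0=2^{1-q}\eta$ for every message $\xi$.

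Draw $K=\lceil C(m+N)/\gamma_0^2\rceil$ independent copies. By Hoeffding's inequality and a union bound over messages, with probability at least $3/4$ their average correlation is at least $\gamma_0/2$ for every $\xi$.

Discard a copy if one of its positions occurs in at least $R=\lceil16q^2K/(\delta N\gamma_0)\rceil$ other copies. By Markov's inequality, each copy is discarded with probability at most $\gamma_0/16$. So with probability at least $3/4$, at most $\gamma_0K/4$ copies are lost. Fix an outcome with both properties.

Repeat every code position $R$ times, and add $qK$ positions that are constantly $1$. The surviving parities can now be made disjoint and of size exactly $q$. Doing this for each $i$ gives a parity code of length $N'=RN+qK=O(m+N)$, with $\gamma=q\gamma_0K/(4N')=\Omega(1)$. The implied constants depend only on $q,\delta,\eta$. Apply Theorem 6. ∎

### Proof of Proposition 9 (Schatten expansion)

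*The identity.* Put $K_t=\frac12(U_t(\Sigma)+U_t(\Sigma'))$. Then

$$H_t^*H_t+K_t^*K_t=I,\qquad K_t=(\Sigma+it)^{-1}(\Sigma\Sigma'+t^2)(\Sigma'+it)^{-1}.$$

Taking determinants,

$$-\log\det(I-H_t^*H_t)=\log\det\Big(I+\frac{\Sigma^2}{t^2}\Big)+\log\det\Big(I+\frac{\Sigma'^2}{t^2}\Big)-2\log\det\Big(I+\frac{\Sigma\Sigma'}{t^2}\Big).$$

For $a\ge0$ we have $\int_0^\infty\log(1+a^2/t^2)\,dt=\pi a$. The eigenvalues of $\Sigma\Sigma'$ are the squared singular values of $\Sigma^{1/2}\Sigma'^{1/2}$. By (1), the right side therefore integrates to $\pi\rho_0^2$. Expanding the logarithm on the left proves the identity. In particular,

$$\int_0^\infty\|H_t\|_F^2\,dt\le\pi\rho_0^2 . \tag{7}$$

*Small singular values.* Let $\nu_\delta(t)$ be the number of singular values of $K_t$ that are at most $\delta$. We claim that

$$\int_0^\infty\nu_\delta(t)\,dt\le128\pi\delta\rho_0^2\qquad(\delta\le1/32). \tag{8}$$

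Let $v$ be a unit vector in the span of the corresponding right singular vectors, so that $\|K_tv\|\le\delta$. The imaginary part of $U_t(\Sigma)$ is $-V_t(\Sigma)$, where $V_t(\Sigma)=2t\Sigma(\Sigma^2+t^2)^{-1}\succeq0$. Taking imaginary parts in $\langle v,K_tv\rangle$ shows that $\langle v,V_t(\Sigma)v\rangle$ and $\langle v,V_t(\Sigma')v\rangle$ are both at most $2\delta$.

For scalars $a\ge0$ and $s\ge1$,

$$|U_{st}(a)-U_t(a)|^2=\frac{4a^2t^2(s-1)^2}{(a^2+s^2t^2)(a^2+t^2)}\le s\,V_t(a).$$

Hence $\|(U_{st}(\Sigma)-U_t(\Sigma))v\|^2\le2s\delta$, and the same holds for $\Sigma'$. With $s=1/(32\delta)$, this gives

$$\|H_{st}v\|\ge\|H_tv\|-\tfrac14\ge\sqrt{1-\delta^2}-\tfrac14\ge\tfrac12 .$$

This holds on a subspace of dimension $\nu_\delta(t)$, so $\nu_\delta(t)\le4\|H_{st}\|_F^2$. Integrating and using (7) proves (8).

*The tail.* A singular value $\kappa$ of $K_t$ contributes $\sum_{j>Q}(1-\kappa^2)^j/j$ to the integrand of the tail.

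If $\kappa>\delta$, this is at most $e^{-Q\delta^2}$ times its contribution to the full series. If $\kappa\le\delta$, it is at most $2\log(1/\kappa)$. Moreover,

$$\sum_{\kappa\le\delta}\log\frac1\kappa=\nu_\delta(t)\log\frac1\delta+\int_0^\delta\nu_y(t)\,\frac{dy}y .$$

By (8), the tail is at most $\big(e^{-Q\delta^2}+C\delta\log(1/\delta)\big)\rho_0^2$. Take $\delta=Q^{-2/5}$. Bounded values of $Q$ are absorbed into the constant. ∎

### Proof of Theorem 8 (Mixing lemma)

*(a)* We use the standard factorization norm. For a kernel $F$, let $\gamma_2(F)$ be the infimum of $\sup\|\varphi(x)\|\cdot\sup\|\psi(y)\|$ over all Hilbert space representations $F(x,y)=\langle\varphi(x),\psi(y)\rangle$. This norm is submultiplicative under pointwise products, and

$$\big|\Delta\big((F(x_u,x_v))_{u,v}\big)\big|\le\lambda\,\gamma_2(F).$$

We work on the ball of radius $T\ge2$ about $x_*$, which contains the truncated labels. Let $F_Q(x,y)$ be the squared distance between the means, plus the first $Q\ge2$ terms of Proposition 9. Then

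$$(1-CQ^{-1/3})\rho^2\le F_Q\le\rho^2\le4T^2 .$$

*Step 1: Factoring $F_Q$.* Write $H_t(x,y)=X-Y$, where $X=H_t(x,x_*)$ and $Y=H_t(y,x_*)$. Both are contractions. By (7), the integrals of $\|X\|_F^2$ and $\|Y\|_F^2$ are at most $\pi T^2$.

Expand $\operatorname{tr}(H_t^*H_t)^j$ into $4^j$ words. A word in only $X$, or in only $Y$, integrates to a function of one label bounded by $\pi T^2$.

Every other word can be written cyclically as $\operatorname{tr}(X_1Y_1\cdots X_rY_r)$ with $r\le j$. Here each $X_l$ is a nonempty product of $X$ and $X^*$, and similarly for $Y_l$. This trace pairs the entries of $X_1\otimes\dots\otimes X_r$ with a fixed rearrangement of the entries of $Y_1\otimes\dots\otimes Y_r$. These tensors have norms at most $k^{(r-1)/2}\|X\|_F$ and $k^{(r-1)/2}\|Y\|_F$.

After integration, each word thus has $\gamma_2\le\pi T^2k^{j-1}$. The term from the means has $\gamma_2\le4T^2$. Altogether, $\gamma_2(F_Q)\le T^2(8k)^Q$.

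*Step 2: Taking the square root.* On $[0,1]$ we have $\sqrt z=1-\sum_{l\ge1}b_l(1-z)^l$, where $b_l\ge0$, $\sum_lb_l=1$ and $\sum_{l>D}b_l\le D^{-1/2}$. Take $Q=\lceil T^6\rceil$ and $D=\lceil T^4\rceil$, and define

$$\Psi=2T\Big(1-\sum_{l\le D}b_l\big(1-F_Q/(4T^2)\big)^l\Big).$$

Then $|\Psi-\rho|\le C/T$ on the ball, and

$$\gamma_2(\Psi)\le4T\big(1+(8k)^Q\big)^D\le(2k)^{CT^{10}}.$$

Together with Lemma 10, this gives

$$|\Delta(x)|\le C/T+\lambda\,(2k)^{CT^{10}}.$$

Choose $T=C/\varepsilon$. The hypothesis on $\lambda$ then makes the right side at most $\varepsilon/2$. Since $\operatorname{tr}P=0$, we also have $1/n\le\lambda\le\varepsilon/4$. Equation (3) completes the proof.

*(b)* Put $t=\lfloor1/(11\sqrt\varepsilon)\rfloor$. Let $h$ be the largest even integer with $4t2^h\le k$, and put $r=th$. We may assume $r\ge4$.

*Step 1: Realizing inner products.* For $\xi=(\xi_1,\dots,\xi_t)\in(\mathbb F_2^h)^t$, define a word of length $N=2t2^h$ by

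$$\chi(\xi)_{j,z,\iota}=(-1)^{\langle\xi_j,z\rangle},\qquad j\in[t],\ z\in\mathbb F_2^h,\ \iota\in\{0,1\}.$$

For $y\in(\mathbb F_2^h)^t$, let $\mathcal M_y$ consist of the sets $\{(j,z,0),(j,z+y_j,1):j\in[t]\}$, one for each $z$, all with positive sign. These sets partition the positions, have size $2t$, and have product $(-1)^{\langle\xi,y\rangle}$. By Lemma 11,

$$\phi(\chi(\xi),\mathcal M_y)=\phi_0\,(-1)^{\langle\xi,y\rangle}\quad\text{for a constant }\phi_0\ge1/(12t^2).$$

*Step 2: The graph.* Let $\omega(u,v)=\langle u,Jv\rangle$ be a symplectic form on $\mathbb F_2^r$. Join two nonzero vectors when $\omega(u,v)=1$. This graph has degree $d=2^{r-1}$. Its adjacency matrix satisfies $A^2=2^{r-2}(I+\mathbf 1\mathbf 1^\top)$, so its nontrivial eigenvalues are $\pm\sqrt{d/2}$.

The new eigenvalues of a large random lift are at most $2\sqrt{d-1}+o(1)$ in absolute value, with high probability (Bordenave, 2020). So there are arbitrarily large lifts $G$ with $\lambda(G)\le2/\sqrt d$. For large $k$, we also have $d\ge\frac12(k/16t)^t\ge k^{c/\sqrt\varepsilon}$.

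*Step 3: Failure.* Write $\bar u$ for the vector below the vertex $u$. Every edge has $\omega(\bar u,\bar v)=1$, while at most a $4/7$ fraction of all pairs do. Hence

$$\sum_{u<v}B_{uv}(-1)^{\omega(\bar u,\bar v)}\le-6/7 .$$

A uniformly random partition captures half of this sum in expectation. Some partition $L\sqcup R$ therefore has cross sum at most $-3/7$.

If $G$ were $\varepsilon$-faithful, Lemma 12 with words $\chi(\bar u)$, systems $\mathcal M_{J\bar v}$ and $s_v=1$ would give $4\varepsilon\ge3\phi_0/7$. Then $\varepsilon\ge1/(112t^2)$, which contradicts $t^2\le1/(121\varepsilon)$. ∎
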